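# The Critical Learning Rate of Hierarchical Federated Learning with Several Asynchronous Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical federated learning model of Chen, Zhou and Zhou, a server with a slow link aggregates without its last child. The late model is then discounted by $\rho^\lambda$, where $\lambda$ is its staleness. We ask whether layers protected by this discount stay safe when they are stacked, and show that they do not. Fix a tree in which each server has at least three children, counts only its own aggregations and keeps late models. Let $\Lambda_\ell$ bound the staleness in layer $\ell$, and let $G$ be the product of $1+\Lambda_\ell$ over all asynchronous layers except the lowest. For $L$-smooth non-convex losses and worst-case delays, the critical learning rate is $\Theta(1/(LG))$, with constants depending on the architecture and $\rho$. A constant factor below this rate, we prove convergence up to noise and heterogeneity terms. A constant factor above it, the loss can grow exponentially, even with exact gradients and one Polyak–Łojasiewicz loss shared by all nodes. Thus one asynchronous layer tolerates arbitrary delays, while two do not at any learning rate. A faster-decaying discount does not help if it keeps models of staleness one. Forwarding the global round number removes the factor $G$ at every depth.

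**Keywords:** Hierarchical Federated Learning, Parameter Aggregation, Staleness, Non-convex Optimization.

## 1. Introduction

Federated Learning (FL) trains a shared model by averaging locally trained models [2]. Hierarchical FL (HFL) places Regional Parameter Servers (RPSs) between the clients and the Central Parameter Server (CPS) [3]. Chen, Zhou and Zhou [1] let each RPS also train on its own data, and let every server react to the state of the network. A server waits for all its children when the links are good, and for all but one otherwise. A model that is $\lambda$ rounds late is discounted by $\rho^\lambda$. With $N$ aggregation layers, this gives $2^N$ combinations of synchronous and asynchronous aggregation.

The analysis in [1] treats one aggregation layer at a time. This leaves a natural question: *which of the combinations converge, and at what learning rate?*

One might expect an exponential discount to make all of them safe. Suppose, however, that a client misses the last aggregation of its RPS, and that the upload of this RPS is then delayed for a thousand global rounds. The CPS correctly gives the late regional model almost no weight. The RPS restarts from the new global model and accepts the waiting client model. By its own count this model is one round late, so it gets weight $\rho$. The result reaches the CPS on time and gets full weight. A model that is a thousand rounds old has entered the global model with a constant coefficient.

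We determine the cost of this effect. The contributions are as follows.

- For smooth non-convex losses, we prove convergence up to noise and heterogeneity terms when $\eta\le c/(LG)$. The delays in the lowest asynchronous layer may be arbitrary. If the servers forward the global round number, the delays in all layers may be arbitrary and $G$ is replaced by $1$.
- For $C/(LG)\le\eta\le1/L$, we construct periodic delays and a Polyak–Łojasiewicz (PL) loss in the plane for which the loss grows exponentially from an open set of initial models. This holds for every discount that tends to zero and is positive at staleness one.
- We deduce the critical learning rate and the best noiseless worst-case rate of each combination, up to constants. Exactly $N+1$ of the $2^N$ combinations tolerate arbitrary delays.

Section 2 reviews related work and Section 3 states the model. Section 4 contains the theorems and proofs. Section 5 compares the combinations, and Section 6 concludes.

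## 2. Related Work

Mixing a stale model into the current one with a staleness-dependent weight is the rule of FedAsync [4]. Its analysis concerns one server and assumes bounded delays and bounded gradients. For convex problems, averaging stale models is known to admit delay-independent learning rates [5, 6]. For non-convex problems, Mishchenko et al. [7] and Koloskova et al. [8] removed the dependence on the maximum delay, and [9] treats constant learning rates. These three works add stale *gradients* at a single server, so the iterate is never pulled back towards an old model.

Several hierarchical systems use asynchronous aggregation between the edge and the cloud [10, 11, 12]. Async-HFL [13] is asynchronous at both the gateways and the cloud, and comes with a convergence proof. Wang and Wang [14] also use two asynchronous layers, and measure staleness at the intermediate aggregators by the clock of the central server. The stamp in Section 3.2 is their idea. Our contribution to it is a delay-independent non-convex guarantee for model mixing at any depth, together with the exact order of the loss incurred without it. We know of no earlier lower bound that separates one asynchronous layer from two.

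The proof of Theorem 1 uses the limiting coefficients of Tsitsiklis, Bertsekas and Athans [15] and the perturbed-iterate method [16]. For the PL condition, see [17].

## 3. The Hierarchical Federated Learning Framework

### 3.1. The description of the model

The nodes form a tree with layers $0,\dots,N$. Layer $0$ is the CPS, layer $N$ consists of the clients, and the nodes above layer $N$ are servers. Each server has at least three children, and each child $k$ has a weight $D_k>0$.

When a server in layer $\ell$ is called, it aggregates $\kappa_\ell\ge1$ times and then takes $H_\ell\ge0$ steps on its own data. A client takes $H_N\ge1$ steps. We set $\kappa_0=1$ and $H_0=0$. The main model of [1] has $N=2$.

**Algorithm 1.** Global round $r=0,1,\dots$ computes $w_{r+1}=\mathrm{Call}(\mathrm{CPS},w_r)$.

```
Call(u, y)                              /* u is a node in layer ℓ */
  if u is a server, repeat κ_ℓ times:
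      for each child k that has no pending model:
          z_k ← Call(k, y), and z_k becomes pending
      the schedule selects a set I: all children, or all but one
      update y by Eq. (1)
      the models z_k, k in I, are accepted and cease to be pending
  repeat H_ℓ times: y ← y − η g_u(y)    /* stochastic gradient of u */
  return y
```

The aggregation rule, which combines Eqs. (2) and (6) of [1], is

$$y\leftarrow\sum_{k\in I}\frac{D_k}{\sum_{k'\in I}D_{k'}}\big(v_kz_k+(1-v_k)y\big).\tag{1}$$

Algorithm 1 lists the computations in causal order. A slow computation or upload appears as a model that stays pending.

The *staleness* $\lambda$ of a model is the number of aggregations of its receiver that it has missed. A model is *fresh* if $\lambda=0$. The *local rule* of [1] is $v_k=\rho^\lambda$ with $0<\rho<1$.

Two details are not specified in [1], and we fix them as follows. A late model is kept when its receiver is called again. It is also discounted whether or not the accepting aggregation waits for all children.

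We use two elementary facts.

**(F1)** Between aggregations, a server has at most one pending model. Each aggregation therefore accepts at most one stale model and at least one fresh model. A fresh model has coefficient at least $p$, the smallest share of any child in the total weight of its parent's children.

**(F2)** Put $\tau_N=H_N$, $\tau_\ell=\kappa_\ell\tau_{\ell+1}+H_\ell$ and $\tau=\tau_0$. A chain of dependent computations within one round contains at most $\tau$ gradient steps. If all nodes use exact gradients of one loss and no stale model is accepted, the round equals $\tau$ steps of gradient descent.

### 3.2. Delay bounds and the stamped rule

In [1], the set $I$ is determined by comparing the measured delay with a threshold. We treat the resulting schedule as arbitrary and fixed in advance. It is *admissible* if no model misses more than $\Lambda_\ell\in\{0,1,\dots,\infty\}$ aggregations of a server in layer $\ell$.

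Layer $\ell$ is *synchronous* if $\Lambda_\ell=0$. Otherwise it is *asynchronous*, meaning that it may switch between the two modes. Let $\ell^*$ be the asynchronous layer closest to the clients, and put

$$G=\prod_{\ell<\ell^*}(1+\Lambda_\ell).\tag{2}$$

If no layer is asynchronous, put $G=1$.

A model computed in global round $j$ and accepted in global round $r$ has *age* $a=r-j$. A server can compute the age if each call carries the number of the global round from which it descends. The *stamped rule* is

$$v_k=\rho^{\max\{\lambda,a\}}.\tag{3}$$

It costs one integer per message.

## 4. The Analysis of Convergence

The *architecture* consists of the tree and the numbers $D_k,\kappa_\ell,H_\ell$. The letters $c,C$ denote positive constants that depend only on the architecture and the discount, and may change from line to line. They do not depend on the delay bounds.

**Assumption 1 (Lipschitz gradient).** The objective $f$ is $L$-smooth and has a finite infimum $f^*$. We write $\Delta=f(w_0)-f^*$.

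**Assumption 2 (Bounded variance).** Given the past, $g_u(z)$ has mean $\nabla f_u(z)$ and variance at most $\sigma^2$. For every training node $u$ and every $z$, $\|\nabla f_u(z)-\nabla f(z)\|\le\epsilon$.

For $0<\mu\le L$, we call $f$ *$\mu$-PL* if $\|\nabla f\|^2\ge2\mu(f-f^*)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Use either the local rule with an admissible schedule and $G<\infty$, or the stamped rule with any schedule and with $G$ replaced by $1$. If $\eta\le c/(LG)$, then for every $R\ge1$,*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2\le C\Big(\frac{\Delta}{\eta R}+\nu\Big),\qquad \nu=\eta L\sigma^2+\epsilon^2.$$

*If $f$ is also $\mu$-PL, then $\mathbb Ef(w_R)-f^*\le Ce^{-c\eta\mu R}\Delta+C\nu/\mu$.*

**Proof.** *Step 1: a model of age $a\ge1$ has discount at most $\rho^{a/G}$.* This is immediate for the stamped rule.

For the local rule, we claim that a server in layer $\ell$ is called at least once in any $G_\ell=\prod_{i<\ell}(1+\Lambda_i)$ consecutive rounds. This holds for the CPS. If it holds for $u$ in layer $\ell$, then $u$ aggregates at least $1+\Lambda_\ell$ times in any $G_{\ell+1}$ consecutive rounds. Suppose a child is not called in these rounds. Its pending model has then missed an earlier aggregation and the first $\Lambda_\ell$ of these, which is not admissible. The claim follows.

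A model of age $a\ge1$ is accepted in a layer $\ell\le\ell^*$, where $G_\ell\le G$. It missed an aggregation in the round in which it was computed, and at least $\lfloor(a-1)/G\rfloor$ more in the next $a-1$ rounds. Hence $\lambda\ge a/G$.

*Step 2: old models have limited influence.* The *vectors of round $r$* are $w_r$ and all models computed during that round. Let $M$ be the number of servers and put $q=p^M$.

Fix $t$ and delete all gradient steps from round $t$ onwards. Each vector of these rounds becomes a convex combination of $w_t$ and the at most $M$ models pending at the start of round $t$. In this combination,

- (a) $w_t$ has coefficient at least $q$;
- (b) a pending model computed in round $t-a$ has coefficient at most $\rho^{a/G}$.

For (a), consider the smallest coefficient of $w_t$ among $w_t$ and the vectors computed since. It can fall only when one of those pending models is accepted. By (F1), it then keeps at least a fraction $p$ of its value. For (b), the model is accepted at most once, at age at least $a$, and later averaging cannot increase its largest coefficient.

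*Step 3: the coefficients converge.* Number the gradient evaluations $g_i$ in order of execution. Each vector has the form

$$z=w_0-\eta\sum_i\omega_i(z)g_i,$$

where $\omega_i(z)\in[0,1]$ does not depend on the noise.

Fix an evaluation $i$ in round $j$. Let $\mathcal I_t$ be the smallest closed interval containing $\omega_i(z)$ for all vectors of rounds $\ge t$, and let $o_t\le1$ be its length. Choose an integer $A_0\ge1$ with $M\rho^{A_0}\le q/2$, and put $A=A_0G$.

For $t>j$, expand $\omega_i(z)-\omega_i(w_t)$ by Step 2. By (a), the pending models from rounds $\ge t-A$ together contribute a number in $(1-q)(\mathcal I_{t-A}-\omega_i(w_t))$. By (b), a pending model from round $t-a$ contributes a number in a fixed interval of length at most $\rho^{a/G}o_{t-a}$. Therefore

$$o_t\le(1-q)o_{t-A}+M\sup_{a>A}\rho^{a/G}o_{t-a}.\tag{4}$$

Define $\gamma=c/G$ by $e^{-\gamma A}=1-q/2$. Then $\rho^{1/G}e^\gamma\le1$ and $(1-q+M\rho^{A/G})e^{\gamma A}\le1$. Induction in (4) gives $o_t\le e^{-\gamma(t-j)}$, a bound that is trivial for $t\le j$. The intervals thus shrink to a point $\bar\omega_i$, and every vector $z$ of round $r\ge j$ satisfies

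$$|\omega_i(z)-\bar\omega_i|\le e^{-\gamma(r-j)}.\tag{5}$$

Let $\Gamma_r$ be the sum of $\bar\omega_i$ over the evaluations of round $r$. Starting at the CPS, follow a fresh model in the last aggregation of each call, down to a client. This shows that the evaluations of round $r$ have total coefficient at least $p^N$ in $w_{r+1}$. By (a),

$$qp^N\le\Gamma_r\le C.$$

*Step 4: descent.* Let $\bar w_r=w_0-\eta\sum\bar\omega_ig_i$, summed over the evaluations before round $r$. Put

$$X_r=\mathbb E\|\nabla f(\bar w_r)\|^2,\quad Y_r=L^2\max_z\mathbb E\|z-\bar w_r\|^2,\quad Z_r=\mathbb Ef(\bar w_r)-f^*,$$

where $z$ ranges over the vectors of round $r$.

By (5), $z-\bar w_r$ is a combination of gradients from rounds $j\le r$, with deterministic coefficients of size at most $\eta e^{-\gamma(r-j)}$. Split each gradient into its conditional mean and its noise. The noise terms are orthogonal, and a conditional mean from round $j$ has second moment at most $3(X_j+Y_j+\epsilon^2)$. The Cauchy–Schwarz inequality, $\sum_{k\ge0}e^{-\gamma k}\le CG$ and $\eta LG\le1$ give

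$$Y_r\le C\eta^2L^2G\sum_{j\le r}e^{-\gamma(r-j)}(X_j+Y_j)+C\nu.\tag{6}$$

For $z=w_r$, the same bound holds without the term $j=r$.

The noise of round $r$ has mean zero given $\bar w_r$. Smoothness and $\langle x,x+d\rangle\ge\frac12\|x\|^2-\frac12\|d\|^2$ therefore give

$$\begin{aligned}Z_{r+1}&\le Z_r-\tfrac12\eta\Gamma_rX_r+\eta\Gamma_r(Y_r+\epsilon^2)+CL\eta^2(X_r+Y_r+\epsilon^2+\sigma^2)\\&\le Z_r-c_1\eta X_r+C\eta(Y_r+\nu)\end{aligned}$$

for a constant $c_1>0$.

Put $\mu=0$ if $f$ is not assumed to be PL, and let $\beta=(1-c_1\eta\mu)^{-1}$. For small $\eta LG$, we have $1\le\beta\le e^{\gamma/2}$. Since $X_r\ge2\mu Z_r$,

$$Z_{r+1}\le\beta^{-1}Z_r-\tfrac12c_1\eta X_r+C\eta(Y_r+\nu).\tag{7}$$

Multiply (6) by $\beta^r$, sum over $r<R$ and absorb the $Y$ terms on the left. This gives

$$\sum_{r<R}\beta^rY_r\le C(\eta LG)^2\sum_{r<R}\beta^rX_r+C\nu\sum_{r<R}\beta^r.$$

Now multiply (7) by $\beta^{r+1}$ and sum. For small $\eta LG$, we obtain

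$$\beta^RZ_R+c\eta\sum_{r<R}\beta^r(X_r+Y_r)\le\Delta+C\eta\nu\sum_{r<R}\beta^r.\tag{8}$$

Since $\mathbb E\|\nabla f(w_r)\|^2\le2(X_r+Y_r)$, the case $\beta=1$ proves the first claim.

For the second claim, smoothness and (6) for $z=w_R$ give

$$\mathbb Ef(w_R)-f^*\le2Z_R+L\,\mathbb E\|w_R-\bar w_R\|^2\le2Z_R+C\eta\sum_{r<R}\beta^{r-R}(X_r+Y_r)+C\nu/L.$$

Apply (8) and $\eta\sum_{r<R}\beta^{r-R}\le1/(c_1\mu)$. ∎

The next theorem shows that the factor $G$ is necessary, and that a faster discount does not remove it.

**Theorem 2.** *Let $v_k=v(\lambda)\in[0,1]$, where $v(0)=1$, $v(1)>0$ and $v(\lambda)\to0$. Suppose that some layer is asynchronous, $\eta>0$ and $C/(LG)\le\eta\le1/L$. Then there are an $L$-smooth, $cL$-PL function $f:\mathbb R^2\to[0,\infty)$, a periodic admissible schedule and a disc $\mathcal B$ not containing $0$ with the following properties. The only critical point of $f$ is $0$, and $f(0)=0$. If all nodes use exact gradients of $f$ and $w_0\in\mathcal B$, then*

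$$f(w_r)\ge c\,e^{c\eta Lr}f(w_0)\qquad\text{for all }r\ge0.$$

We use the disc theorem [18, Chapter 8, Theorem 3.1] in the following form. *Let $U\subset\mathbb R^2$ be open and connected, and let $\iota_1,\iota_2$ be smooth embeddings of a closed disc into $U$ with the same orientation. Then some diffeomorphism $\Psi$ of $U$, equal to the identity outside a compact subset of $U$, satisfies $\Psi\circ\iota_1=\iota_2$.*

**Proof.** *Step 1: the schedule.* Fix a path $u_0,\dots,u_N$ from the CPS to a client. Let $p_\ell$ be the share of $u_{\ell+1}$ in the total weight of the children of $u_\ell$, and put

$$\theta=v(1)\,p_0p_1\cdots p_{\ell^*}\in(0,1).$$

Given integers $n_\ell\ge0$ for $\ell<\ell^*$, put $P_\ell=\prod_{i<\ell}(1+n_i)$, $P=P_{\ell^*}$ and $J_\ell=\kappa_0\cdots\kappa_\ell$. A *period* consists of rounds $0,\dots,P$, with only the following omissions.

- Let $\ell<\ell^*$ and $n_\ell\ge1$, and let $r<P$ be a multiple of $P_{\ell+1}$. Then $u_\ell$ omits $u_{\ell+1}$ at its last aggregation of round $r$. It accepts this model only at its last aggregation of round $r+n_\ell P_\ell$. We call this acceptance a *release*.
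- The server $u_{\ell^*}$ omits $u_{\ell^*+1}$ at its last aggregation of round $0$. It accepts this model, denoted by $z^*$, at its next aggregation.

By induction on $\ell\le\ell^*$, the rounds $r<P$ in which $u_\ell$ is called are exactly the multiples of $P_\ell$, and it aggregates $J_\ell$ times in each.

Hence a release in layer $\ell$ has staleness $n_\ell J_\ell$. There are at most $P/(1+n_\ell)$ of them, all before round $P$. The model $z^*$ is accepted in round $P$, with age $P$ and staleness $1$. After that round nothing is pending.

*Step 2: the loss.* Identify $\mathbb R^2$ with $\mathbb C$, and put

$$b=\frac8{1-\theta},\qquad Sz=b\bar z,\qquad B=\frac{b-\theta}{1-\theta}.$$

Then $b<B<b^2$ and $(1-\theta)B+\theta=b$. Let $\mathcal C$ be the upper semicircle from $1$ to $B$, with centre $z_0$ and radius $s_0$.

The arcs $S^j\mathcal C$, $j\in\mathbb Z$, are pairwise disjoint. Indeed, $\mathcal C$ lies in $\{1\le|z|\le B\}$, which separates it from $S^j\mathcal C$ for $j\ge2$. The arc $S\mathcal C$ lies below the real axis, except for its endpoints $b$ and $bB$. A sufficiently thin connected neighbourhood $U$ of $\mathcal C$ therefore has pairwise disjoint images $S^jU$.

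Take a thin closed ellipse in the $(s,\varphi)$-plane whose interior contains $\{s_0\}\times[0,\pi]$. For small $\xi>0$, both

$$\iota_1(s,\varphi)=z_0+se^{\mathrm i\varphi}\qquad\text{and}\qquad\iota_2(s,\varphi)=\sqrt{1+\xi\varphi}\;e^{\pm\mathrm i\xi(s-s_0)}$$

embed it in $U$. Choose the sign so that the orientations agree, and take $\Psi$ from the disc theorem. Extend $\Psi$ by $S^j\Psi S^{-j}$ on $S^jU$ and by the identity elsewhere. The result is a diffeomorphism of $\mathbb C\setminus\{0\}$ that commutes with $S$. Define

$$F(z)=|\Psi(z)|^2,\qquad F(0)=0.$$

Away from $0$, the function $F$ is smooth and positive, and has no critical point. Also $F(Sz)=b^2F(z)$, so $\nabla F(Sz)=S\nabla F(z)$. Compactness of $\{1\le|z|\le b\}$ gives, for $z\ne0$,

$$c|z|^2\le F(z)\le C|z|^2,\qquad c|z|\le\|\nabla F(z)\|\le C|z|,\qquad\|\nabla^2F(z)\|\le C.\tag{9}$$

Thus $F$ is PL, and it is $L_F$-smooth on the whole plane for some constant $L_F$.

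Let $\Phi_t$ be the flow of $-\nabla F$. Near $\mathcal C$ we have $F=1+\xi\varphi$, so the flow keeps $s$ fixed and has $\dot\varphi=-\xi/s^2$. At time $t^*=\pi s_0^2/\xi$, it acts near the point $1$ by

$$(s,\varphi)\mapsto(s,\ \varphi-\pi s_0^2/s^2).$$

Hence $\Phi_{t^*}(1)=B$. In orthonormal polar frames its derivative at $1$ is $\left(\begin{smallmatrix}1&0\\2\pi&1\end{smallmatrix}\right)$, which has norm less than $8$. The map

$$\Pi(z)=(1-\theta)\Phi_{t^*}(z)+\theta z$$

therefore satisfies $\Pi(1)=b=S(1)$ and $\|D\Pi(1)\|<b$. So a small closed disc $\mathcal B$ centred at $1$ satisfies

$$\Pi(\mathcal B)\subset\operatorname{int}(S\mathcal B).\tag{10}$$

*Step 3: one period approximates $\Pi$.* Let $w_0\in\mathcal B$, and let the gradient steps of round $r$ be $z\mapsto z-h_r\nabla F(z)$. Put $t_r=\tau\sum_{j<r}h_j$. Let $v^*$ be the largest discount used in a release, and put

$$\delta=|t_P-t^*|+\max_{r\le P}h_r+\sum_{r\text{ contains a release}}h_r+v^*.$$

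Assume that $\delta$ is small. By (F2), all vectors in the period have norm at most $e^{L_F(t^*+1)}\|w_0\|$. Each gradient step of round $r$ thus has length at most $Ch_r$.

For $r<P$, let $E_r$ be the sum of $\|z-w_r\|$ over the models $z$ released in round $r$. Each vector of round $r$ is within $Ch_r$ of a convex combination of $w_r$ and these models, in which each released model has coefficient at most $v^*$. The vector is therefore within $d_r=Ch_r+v^*E_r$ of $w_r$.

A model computed in round $j$ and released in round $r$ is then within $2(d_j+\dots+d_{r-1})$ of $w_r$. At most $N$ models are pending between rounds, so

$$\sum_{r<P}E_r\le2N\sum_{r<P}d_r\le C+2Nv^*\sum_{r<P}E_r.$$

For $v^*\le1/(4N)$, this gives $\sum_{r<P}E_r\le C$.

By (F2), a round $r<P$ without a release consists of $\tau$ Euler steps, so $\|w_{r+1}-\Phi_{\tau h_r}(w_r)\|\le Ch_r^2$. In a round with a release, this error is at most $Ch_r+v^*E_r$. The errors sum to at most $C\delta$. Since $\Phi_t$ is $e^{L_Ft}$-Lipschitz,

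$$\|w_r-\Phi_{t_r}(w_0)\|\le C\delta\qquad(r\le P).\tag{11}$$

Now delete the gradient steps of round $P$, which changes its result by at most $C\delta$. The first aggregation of $u_{\ell^*}$ moves its model from $w_P$ by the fraction $v(1)p_{\ell^*}$ towards $z^*$. The first aggregation of each ancestor $u_\ell$ multiplies this fraction by $p_\ell$. All other aggregations average identical vectors. The result is $(1-\theta)w_P+\theta z^*$. Since $\|z^*-w_0\|\le C\delta$,

$$\|w_{P+1}-\Pi(w_0)\|\le C\delta.\tag{12}$$

We also have $\|\Phi_t(w_0)\|\ge e^{-L_Ft}\|w_0\|$, and every operation of the algorithm commutes with $S$. So (10)–(12) give a constant $\delta_0>0$ with the following property.

**(P)** *If $\delta\le\delta_0$, a period that starts in $S^j\mathcal B$ ends in $S^{j+1}\mathcal B$, and $\|w_r\|\ge cb^j$ throughout the period.*

*Step 4: the parameters.* Choose an integer $n\ge3Nt^*/\delta_0$ such that $v(\lambda)\le\delta_0/3$ for all $\lambda\ge n$. Put $J=J_{N-1}$. We allow $n_\ell=0$ or $n\le n_\ell\le\Lambda_\ell/J$, and each such choice is admissible. The supremum of the resulting values of $P$ is at least $G/(Jn)^N$.

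Let $C_1=\max\{1,\ t^*L_F,\ 3t^*/\delta_0\}$, and take the constant in the hypothesis to be $C_1(Jn)^N$. Start with all $n_\ell=0$, and raise one $n_\ell$ at a time to its next allowed value. Each move multiplies $P$ by at most $n+1$, so we can arrange that

$$\frac{C_1}{\eta L}\le P\le\frac{(n+1)C_1}{\eta L}.$$

Take $f=\alpha F$ with $\alpha=t^*/(\eta\tau P)$. Then $cL\le\alpha\le L/L_F$, so $f$ is $L$-smooth and $cL$-PL.

We have $h_r=t^*/(\tau P)$ and $t_P=t^*$, and each of the other three terms of $\delta$ is at most $\delta_0/3$. Repeat the period forever. By (P) and (9), $f(w_r)\ge cb^{2j}f(w_0)$ in period $j$. A period has at most $C/(\eta L)$ rounds, which proves the theorem. ∎

With unbounded delays, a decreasing learning rate does not help either.

**Theorem 3.** *Let $v$ be as in Theorem 2, and let $G=\infty$. Let round $r$ use a learning rate $\eta_r>0$, where $\sup_r\eta_r<\infty$ and $\sum_r\eta_r=\infty$. Then there are an $L$-smooth PL loss $f$, shared by all nodes, and an admissible schedule with finite delays such that, with exact gradients, $f(w_r)\to\infty$ for all $w_0$ in a disc.*

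**Proof.** Choose $\ell<\ell^*$ with $\Lambda_\ell=\infty$. Take $f=\alpha F$, so that $h_r=\alpha\eta_r\le h:=\alpha\sup_r\eta_r$. In each period, choose the least $P$ with $t_P\ge t^*$. Set $n_\ell=P-1$ and all other $n_i=0$.

For small $\alpha$, the period has one release and $P\ge t^*/(\tau h)$. Therefore

$$\delta\le(\tau+2)h+\sup\{v(\lambda):\lambda\ge t^*/(\tau h)-1\}.$$

If $\alpha$ is small enough, $f$ is $L$-smooth and $\delta\le\delta_0$ in every period. Apply (P). ∎

## 5. Performance of the Aggregation Schemes

In this section the discount is exponential, and all nodes use exact gradients of one loss satisfying Assumption 1. Any failure is therefore caused by the delays alone.

### 5.1. The critical learning rate

Let $\eta^*$ be the supremum of those $\eta_0\in[0,1/L]$ for which every $0<\eta\le\eta_0$ gives $\nabla f(w_r)\to0$, for all losses, initial models and admissible schedules.

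**Corollary 1.** *The local rule has $\eta^*=\Theta(1/(LG))$, and $\eta^*=0$ if $G=\infty$. The stamped rule has $\eta^*=\Theta(1/L)$.*

**Proof.** For $\eta\le c/(LG)$, Theorem 1 gives $\sum_r\|\nabla f(w_r)\|^2<\infty$. For the stamped rule this holds with $G$ replaced by $1$. The upper bound for the local rule follows from Theorem 2 when $G\ge C$, and from $\eta^*\le1/L$ otherwise. ∎

With $m\ge1$ asynchronous layers and a common finite bound $\Lambda$, the local rule thus has

$$\eta^*=\Theta\big(\Lambda^{1-m}/L\big).$$

If each layer is either synchronous or unrestricted, then $\eta^*>0$ exactly when at most one layer is asynchronous. This holds for $N+1$ of the $2^N$ combinations.

**Table 1.** The critical learning rate for the four combinations of [1]

| CPS–RPS | RPS–client | Local rule | Stamped rule |
|---|---|---|---|
| synchronous | synchronous | $\Theta(1/L)$ | $\Theta(1/L)$ |
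| synchronous | any delays | $\Theta(1/L)$ | $\Theta(1/L)$ |
| any delays | synchronous | $\Theta(1/L)$ | $\Theta(1/L)$ |
| bound $\Lambda_0\ge1$ | any bound $\Lambda_1\ge1$ | $\Theta(1/(L\Lambda_0))$ | $\Theta(1/L)$ |

The last row applies even if no client ever misses two aggregations in a row.

### 5.2. The best attainable rate

**Corollary 2.** *For the local rule,*

$$\inf_{0<\eta\le1/L}\ \sup\ \min_{r<R}\|\nabla f(w_r)\|^2=\Theta\big(L\Delta\min\{1,G/R\}\big),$$

*where the supremum is over admissible schedules and $L$-smooth losses with $f(w_0)-f^*\le\Delta$.*

**Proof.** The upper bound follows from $\|\nabla f(w_0)\|^2\le2L\Delta$ and Theorem 1 with $\eta=c/(LG)$.

If $\eta\ge C/(LG)$, take the example of Theorem 2. Replace $f(z)$ by $s^2f(z/s)$ and $w_0$ by $sw_0$, choosing $s$ so that the initial loss is $\Delta$. The PL inequality then gives $\|\nabla f(w_r)\|^2\ge cL\Delta$ for all $r$.

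If $\eta<C/(LG)$, take the synchronous schedule and $f(z)=\mu z^2/2$, with $f(w_0)=\Delta$ and $\mu=\min\{L,1/(2\eta\tau R)\}$. Since $(1-\eta\mu)^{\tau R}\ge1/2$, every $r<R$ satisfies

$$\|\nabla f(w_r)\|^2\ge\mu\Delta/2\ge cL\Delta\min\{1,G/R\}.\qquad∎$$

### 5.3. The scope of the results

Non-convexity is essential for the growth in Theorem 2. For a convex loss with a minimizer and $\eta\le1/L$, neither gradient steps nor averaging can leave a ball centred at that minimizer.

The constants are not optimized. Those of Theorem 1 depend exponentially on the number of servers, and those of Theorem 2 come from compactness. The results determine the dependence on the delays and do not give numerical learning rates.

Theorems 2 and 3 also rely on late models being kept. If every server below the CPS discards models from earlier global rounds, Step 1 of Theorem 1 holds with $G=1$, and so does that theorem. The stamped rule gives the same guarantee without discarding any model.

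## 6. Conclusion

A staleness counter stops while its server waits for the layer above, so it can greatly understate the age of a model. For the all-but-one protocol with exponential discounts, the lowest asynchronous layer changes the worst-case learning rate by at most a constant factor. Each further asynchronous layer divides it by the order of its staleness bound. Forwarding the global round number removes this loss. The corresponding threshold under independent random delays, and the best dependence on the size of the tree, remain open.
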